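# NONSINGULAR B-SUBDIFFERENTIALS AND NEARBY KKT POINTS OF PROGRAMS WITH SEVERAL SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard assumption for nonsmooth Newton methods in second-order cone programming is that all elements of the B-subdifferential of the projection-based KKT mapping are nonsingular at a solution. We determine what this assumption says about the program itself. For any product of second-order cones and real semidefinite cones, it holds if and only if, near the solution, the mapping has a Lipschitz inverse on each closed region defined by an active-set pattern. Neither convexity nor strict complementarity is required, and the determinants may have different signs. Under this assumption, a small perturbation of the program therefore has at most one nearby KKT point per pattern. If strict complementarity fails only in $k\ge1$ second-order cones of dimension at least three, where the primal and dual blocks both vanish, there are at most $2\cdot3^{k-1}$ nearby KKT points, whatever the dimensions. This bound is attained for $k\le2$, and $6^{k/2}$ points can occur for even $k$.

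**Key Words:** Second-order cone program, semidefinite program, B-subdifferential, active set, inverse function theorem, number of KKT points

## 1 Introduction

Our starting point is the possibly nonconvex program

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_r,$$

where $f$ is twice continuously differentiable and each $\mathcal K_i$ is a second-order cone or a cone of real positive semidefinite matrices. Let $P$ be the projection onto $\mathcal K$. The KKT points $z=(x,\mu,\lambda)$ are the zeros of

$$M(z):=\begin{pmatrix}F(z)\\ x-P(x-\lambda)\end{pmatrix},\tag{1}$$

where $F(z)=(\nabla f(x)-A^T\mu-\lambda,\ Ax-b)$. Our results hold for every continuously differentiable $F$ that makes (1) a square system. They therefore also cover nonlinear constraints and nonsymmetric complementarity problems.

A zero $z^*$ is called *BD-regular* if all elements of $\partial_BM(z^*)$ are nonsingular. Such a zero is isolated, and for semismooth $M$ the nonsmooth Newton method converges to it locally superlinearly [12]. Kanzow and Fukushima [5] gave sufficient conditions for BD-regularity in second-order cone programs. They chose the B-subdifferential because its nonsingularity is usually a weaker requirement than that of Clarke's generalized Jacobian. At the vertex of a cone, they found three kinds of elements: zero, the identity, and a connected family of intermediate matrices. For a product of cones, the kinds combine into exponentially many patterns. We ask:

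*When a BD-regular KKT point splits under perturbation, does each pattern account for at most one of the new KKT points?*

For an orthant the answer is yes, since each pattern defines a smooth system with nonsingular Jacobian. This is the reasoning behind Murty's bound $2^r$ for nondegenerate linear complementarity problems [9]. It fails at the vertex of a second-order cone, where the intermediate region is not convex and the Jacobian has no limit. Nor does BD-regularity bound the number of solutions for general Lipschitz mappings: the mapping of the plane that multiplies the polar angle by $j$ is BD-regular at the origin and $j$-to-one.

Most earlier work concerns the case in which the solution does not split. Robinson [13] characterized homeomorphic polyhedral normal maps by coherent orientation. Pang, Sun, and Sun [11] treated second-order and semidefinite cones using an additional index condition. For linear semidefinite programs, Chan and Sun [2] related BD-regularity to strong regularity and showed that they are equivalent. The equivalence of the Aubin property and strong regularity was studied for second-order cone programs with one degenerate block in [10], proved for several blocks at local minimizers in [3], and established for all $C^2$-cone reducible sets by Ma and Sun [7]. Finiteness of the solution sets of cone complementarity problems is studied in [8]. Closest to our question, Bao, Ding, Feng, and Li [1] characterize regularity of the KKT mapping of a semidefinite program along the inertia stratum through the solution, on which the mapping is smooth. We need the closures of the surrounding open strata, on which it is not.

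We answer the question affirmatively for arbitrary products of these cones. Theorem 4.1 shows that, for any box of patterns, the corresponding determinants have one strict sign if and only if $M$ has a Lipschitz inverse, near $z^*$, on the corresponding region. For the box of all patterns, this is a criterion for strong regularity, closely related to [7, 11]. The new content lies in the smaller boxes, where $M$ need not be open or injective around $z^*$. They yield a characterization of BD-regularity and a bound on the number of nearby KKT points that depends only on the failure of strict complementarity.

Section 2 studies differences of projections in a single cone. Section 3 proves a nonsingularity result for products, by deforming such a difference into its negative until one block degenerates. Section 4 contains the main theorems and examples, and Section 5 some final remarks.

We write $\partial_BG(z)$ for the set of limits of Jacobians of $G$ at points tending to $z$. Vectors in a second-order cone are written $s=(s_0,\bar s)$, and we put $J:=\operatorname{diag}(1,-1,\dots,-1)$ and $D(s):=s^TJs$. Symmetric matrices carry the trace inner product.

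## 2 Projection Mapping and Its Secants

A *block* $\mathcal K_i\subseteq E_i$ is one of the following:

- a half-line, of rank $\rho_i=1$;
- a second-order cone of dimension at least three, of rank $\rho_i=2$;
- a semidefinite cone of order $p\ge3$, of rank $\rho_i=p$.

Semidefinite cones of orders one and two are isometric to the half-line and the three-dimensional second-order cone. A two-dimensional second-order cone is a product of two half-lines. Blocks of dimension zero are discarded.

Let $\nu_+(s)$ and $\nu_-(s)$ count the positive and negative eigenvalues of $s$, block by block. In a second-order cone the eigenvalues are $s_0\pm\|\bar s\|$. The projection is differentiable exactly at the *nonsingular* points, those without zero eigenvalues, and it is smooth near them [5, 11]. The *pattern* of a nonsingular $s\in E:=E_1\times\cdots\times E_r$ is the integer vector $t=\nu_+(s)$. Put

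$$\mathcal R^t:=\{s\mid\nu_+(s)\le t,\ \nu_-(s)\le\rho-t\},\qquad \mathcal V^t:=\operatorname{cl}\{P'(s)\mid s\text{ has pattern }t\}.$$

The points of pattern $t$ form a connected dense subset of $\mathcal R^t$. Hence $\mathcal V^t$ is compact and connected.

For a second-order cone, $\mathcal V^0=\{0\}$ and $\mathcal V^2=\{I\}$. The set $\mathcal V^1$ consists of the matrices $V(\bar w,\theta)$, with $\|\bar w\|=1$ and $\theta\in[0,1]$, that have eigenvalue $1$ on $(1,\bar w)$, eigenvalue $0$ on $(1,-\bar w)$, and eigenvalue $\theta$ on the orthogonal complement of these vectors [5, Lemmas 2.5–2.7]. For any $V$, let

$$\Lambda(V):=\{(\xi,\eta)\mid (I-V)\xi+V\eta=0\}=\{(Vd,(V-I)d)\mid d\in E\}.$$

Near any point $s^\circ$, the nonsmoothness of $P$ is confined to a smaller cone. In a matrix block, let $\hat E_i$ consist of the matrices with range in $\ker s_i^\circ$. In a second-order cone, let $\hat E_i$ be $\{0\}$ if $s_i^\circ$ is nonsingular, $E_i$ if $s_i^\circ=0$, and otherwise the line spanned by the spectral vector of the zero eigenvalue. Let $\Pi$ be the orthogonal projector onto $\hat E:=\prod\hat E_i$. Objects belonging to the cone $\mathcal K\cap\hat E$ carry a hat.

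Define an operator $V^\circ$ on $\hat E^\perp$ as follows. In a matrix block with $s_i^\circ=\operatorname{diag}(\sigma_j)$, it multiplies the entry $(j,k)$ by $(\sigma_j^++\sigma_k^+)/(|\sigma_j|+|\sigma_k|)$. In a second-order cone, it is $P'(s_i^\circ)$ at a nonsingular point, $I$ on $\operatorname{bd}\mathcal K_i\setminus\{0\}$, and $0$ on $-\operatorname{bd}\mathcal K_i\setminus\{0\}$.

**Lemma 2.1** *Near $s^\circ$ there is a smooth mapping $\Phi$ into $\hat E$ with $\Phi(s^\circ)=0$, $\Phi'(s^\circ)=\Pi$, and $\nu_\pm(s)=\nu_\pm(s^\circ)+\nu_\pm(\Phi(s))$, such that*

$$P(s)-P(\tilde s)=V^\circ(I-\Pi)(s-\tilde s)+\hat P(\Phi(s))-\hat P(\Phi(\tilde s))+o(\|s-\tilde s\|)\tag{2}$$

*as $s,\tilde s\to s^\circ$. The limits of $P'(s)$ as $s\to s^\circ$ with pattern $\nu_+(s^\circ)+t$ are exactly the operators $\hat V\oplus V^\circ$ with $\hat V\in\hat{\mathcal V}^t$.*

**Proof.** In each block we can write

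$$P(s)=G(s)+C(s)\hat P(\Phi(s)),$$

where $G$ and $C$ are smooth, $G'(s^\circ)=V^\circ(I-\Pi)$, and $C(s^\circ)$ is the inclusion of $\hat E$. Here $G(s)$ is the part of the spectral decomposition of $s$ that comes from the positive eigenvalues of $s^\circ$. For matrices, this follows by smoothly block-diagonalizing $s$ according to the positive, zero, and negative eigenvalues of $s^\circ$ [6, Chapter II], with $\Phi(s)$ the middle block. For a second-order cone, it follows from [5, Lemma 2.2]. At a nonzero singular point, $\Phi(s)$ is the small eigenvalue of $s$ times the corresponding spectral vector of $s^\circ$.

Since $\hat P(\Phi(s))\to0$, subtraction gives (2). Differentiation shows that every limit has the stated form. All these operators occur, as one sees by taking $s=s^\circ+\varepsilon\hat s$ with $\hat s\in\hat E$ nonsingular and passing to the closure. □

For the rest of this section we consider a single block. We define a set $\Gamma$ of pairs $\gamma=(\xi,\eta)\in E\times E$. For the half-line and for matrices, $\gamma\in\Gamma$ means that all eigenvalues of $\xi\eta$ are real and negative. For a second-order cone, it means

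$$D(\xi)D(\eta)>0\quad\text{and}\quad \xi^T\eta\le-\sqrt{D(\xi)D(\eta)}.$$

The definitions agree for matrices of order two. Every $\gamma\in\Gamma$ satisfies $\nu_\pm(\eta)=\nu_\mp(\xi)$. For matrices, this holds because $\xi-\omega\eta^{-1}$ is nonsingular for all $\omega\ge0$. Let $\mathcal I(\gamma)$ be the set of integers between $\nu_-(\xi)$ and $\nu_+(\xi)$, inclusive. In dimension zero we put $\Gamma=\{0\}$ and $\mathcal I(0)=\{0\}$.

Given an interval of integers $\mathcal I$, we call $\gamma\in E\times E$ *reducible within* $\mathcal I$ if there is a point $s^\circ\ne0$ such that

$$((I-\Pi)\xi,(I-\Pi)\eta)\in\Lambda(V^\circ),\qquad\hat\gamma:=(\Pi\xi,\Pi\eta)\in\hat\Gamma,\qquad\nu_+(s^\circ)+\mathcal I(\hat\gamma)\subseteq\mathcal I.$$

We call $\gamma$ *admissible for* $\mathcal I$ if it is reducible within $\mathcal I$, or if $\gamma\in\Gamma$ and $\mathcal I(\gamma)\subseteq\mathcal I$. These notions are invariant under $\gamma\mapsto-\gamma$.

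**Lemma 2.2**

*(a) In a second-order cone, let $\xi^T\eta<0$. If $D(\xi)=0$, then $\gamma$ is reducible within $\{0,1\}$. If $D(\eta)=0$, then $\gamma$ is reducible within $\{1,2\}$.*

*(b) In a second-order cone, let $D(\xi)<0$ and $D(\eta)<0$. Put $\tau:=\xi^T\eta/D(\xi)$ and $u:=J\eta-\tau\xi$. Then $\gamma\in\Gamma$ if and only if $\tau>0$ and $D(u)\ge0$. If $\tau>0$ and $D(u)=0$, then $\gamma$ is reducible within $\{1\}$.*

*(c) In a matrix block, let $\gamma\in\Gamma$. If $v^T\eta v=0$ for a real eigenvector $v$ of $\xi\eta$, then $\gamma$ is reducible within $\mathcal I(\gamma)$.*

**Proof.** (a) If $\xi$ is a multiple of $(1,\bar w)$ with $\|\bar w\|=1$, take $s^\circ=-(1,-\bar w)$. If $\eta$ is such a multiple, take $s^\circ=(1,-\bar w)$. In both cases $\hat E$ is a line and $\hat\xi\hat\eta=\xi^T\eta<0$.

(b) We have $\xi^TJu=0$ and

$$D(u)=\frac{(\xi^T\eta)^2-D(\xi)D(\eta)}{|D(\xi)|},\tag{3}$$

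which gives the first assertion. If $D(u)=0$, choose a unit vector $\bar w$ with $u\in\mathbb R(1,\bar w)$ and $\bar w^T\bar\xi=\xi_0$. For $u=0$ this is possible because $|\xi_0|<\|\bar\xi\|$. Then, for some $\bar v\perp\bar w$ and some scalar $c$,

$$\xi=\xi_0(1,\bar w)+(0,\bar v),\qquad\eta=c(1,-\bar w)-\tau(0,\bar v).$$

Thus $\gamma\in\Lambda(V(\bar w,\theta))$ for $\theta=1/(1+\tau)$. Take $s^\circ=(2\theta-1,\bar w)$.

(c) Choose an orthonormal basis whose first and last vectors are positive multiples of $v$ and $\eta v$. In this basis,

$$\xi=\begin{pmatrix}*&*&-\alpha\\ *&\hat\xi&0\\ -\alpha&0&0\end{pmatrix},\qquad\eta=\begin{pmatrix}0&0&\beta\\0&\hat\eta&*\\ \beta&*&*\end{pmatrix},\qquad\alpha,\beta>0.$$

The product $\xi\eta$ is block triangular with middle block $\hat\xi\hat\eta$, so $\hat\gamma\in\hat\Gamma$. Moreover, $\nu_\pm(\xi)=\nu_\pm(\hat\xi)+1$. Take $s^\circ=\operatorname{diag}(\theta,0,\dots,0,\theta-1)$ with $\theta=\alpha/(\alpha+\beta)$. □

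The *secant* of two points is the pair

$$\gamma(s,\tilde s):=\big(P(s)-P(\tilde s),\ P(-s)-P(-\tilde s)\big).$$

The difference of its components is $s-\tilde s$.

**Lemma 2.3** *If $t,\tilde t\in\mathcal I$, then $\gamma(s,\tilde s)$ is admissible for $\mathcal I$ for a dense set of pairs $(s,\tilde s)\in\mathcal R^t\times\mathcal R^{\tilde t}$.*

**Proof.** Let $s$ and $\tilde s$ be nonsingular, and consider a second-order cone first. If $t=\tilde t\in\{0,2\}$, the secant is reducible with $s^\circ=s$. If $\{t,\tilde t\}=\{0,2\}$, it belongs to $\Gamma$ by the reverse Cauchy–Schwarz inequality. If exactly one pattern is $1$, Lemma 2.2(a) applies.

If $t=\tilde t=1$, then $\xi=ae-\tilde a\tilde e$ and $J\eta=ce-\tilde c\tilde e$, with positive coefficients and $e,\tilde e\in\operatorname{bd}\mathcal K$. On a dense set we have $\kappa:=e^TJ\tilde e>0$. Then

$$D(\xi)=-2a\tilde a\kappa,\qquad D(\eta)=-2c\tilde c\kappa,\qquad\xi^T\eta=-(a\tilde c+\tilde ac)\kappa,\tag{4}$$

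so $\gamma\in\Gamma$ and $\mathcal I(\gamma)=\{1\}$.

For matrices, including order one, let $U$ and $\tilde U$ be the ranges of $P(s)$ and $P(\tilde s)$. Let $s^\circ$ be the projector onto $U\cap\tilde U$ minus the projector onto $(U+\tilde U)^\perp$. Since $\eta$ annihilates the first of these spaces and $\xi$ the second, the first condition for reducibility holds.

The space $N:=\ker s^\circ$ is the direct sum of $U_1:=U\cap N$ and $\tilde U_1:=\tilde U\cap N$. On $N$ we have $\hat\xi=X-\tilde X$ and $\hat\eta=Y-\tilde Y$, where the four matrices are positive semidefinite, $\operatorname{range}X=\ker Y=U_1$, and $\operatorname{range}\tilde X=\ker\tilde Y=\tilde U_1$. Hence $\hat\xi\hat\eta=-X\tilde Y-\tilde XY$ leaves $U_1$ and $\tilde U_1$ invariant. On each of them it is minus a product of two positive definite operators. Thus $\hat\gamma\in\hat\Gamma$.

The inertia of $\hat\xi$ is $(\dim U_1,\dim\tilde U_1)$, so $\nu_+(s^\circ)+\mathcal I(\hat\gamma)$ is the interval between $t$ and $\tilde t$. This proves admissibility both for $s^\circ=0$ and for $s^\circ\ne0$. □

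The next lemma separates an irreducible pair from its negative by a wall of reducible pairs. Its matrix part uses Krein's classical observation that real eigenvalues of definite type remain real under perturbation; see [4].

**Lemma 2.4** *Suppose that the block is not a half-line and that $\gamma\in\Gamma$ is not reducible within $\mathcal I:=\mathcal I(\gamma)$. Then there are a subspace $Z\subseteq E\times E$ and open sets $O\subseteq\Omega\subseteq E\times E$ with the following properties:*

*(a) $\gamma\in Z\cap O$ and $-\gamma\in\Omega\setminus O$.*

*(b) $\dim E-\operatorname{codim}Z\ge2$, except that it equals $1$ if $\dim E=3$ and $\mathcal I=\{1\}$.*

*(c) Every point of $Z$ has arbitrarily small open neighborhoods whose intersection with $\Omega$ is nonempty and connected.*

*(d) Every point of $O$ is admissible for $\mathcal I$, and every point of $\Omega\cap\operatorname{bd}O$ is reducible within $\mathcal I$.*

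**Proof.** By symmetry, assume $k:=\nu_-(\xi)\le l:=\nu_+(\xi)$. We use the fact that removing a closed semialgebraic set of codimension at least two does not disconnect a connected open set.

*Second-order cone, $k=0$.* Take $Z=E\times E$ and $O=\operatorname{int}\mathcal K\times(-\operatorname{int}\mathcal K)$. Let $\Omega$ be the complement of the set where $\xi=0$, or $\eta=0$, or $D(\xi)=D(\eta)=0$. This set has codimension at least two, which gives (c). Statement (d) follows from Lemma 2.2(a).

*Second-order cone, $k=1$.* Let $\Omega=\{D(\xi)<0,\ D(\eta)<0\}$. Let $Z$ be a product of two hyperplanes, containing the respective components of $\gamma$, on which $D$ is negative definite. Then (b) holds. So does (c), because $\{D<0\}$ meets each ball around the origin in a connected set.

By Lemma 2.2(b), the vector $u$ belonging to $\gamma$ lies in $\operatorname{int}\mathcal K$ or in $-\operatorname{int}\mathcal K$. Let $O$ consist of the pairs in $\Omega$ for which $\tau>0$ and $u$ lies in the same one of these two cones. Negation preserves $\tau$ and reverses $u$, so (a) holds. At a point of $\Omega\cap\operatorname{bd}O$, equation (3) gives $\tau>0$, and hence $D(u)=0$. Lemma 2.2(b) now gives (d).

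*Matrices of order $p=k+l\ge3$.* Each component of $\gamma$ vanishes, as a quadratic form, on some $k$-dimensional subspace. Fix these two subspaces, and let $Z$ consist of all pairs that vanish on them. Then $\operatorname{codim}Z=k(k+1)$, and (b) follows from

$$p(p+1)/2-k(k+1)\ge p^2/4>2.$$

Call a pair in $\Gamma$ *definite* if $v^T\eta v\ne0$ for all real eigenvectors $v$ of $\xi\eta$. Its *sign* is the sign of $v^T\eta v$ on the eigenspace of the smallest eigenvalue. By Lemma 2.2(c), $\gamma$ is definite.

Definite pairs form an open set on which the sign is locally constant. Indeed, an eigenvector for a nonreal eigenvalue satisfies $v^*\eta v=0$, because $v^*\eta\xi\eta v$ is real. If pairs having a unit eigenvector with $v^*\eta v=0$ converged to a definite pair, the limit would have such an eigenvector for a real eigenvalue. This is impossible, since $\eta$ is definite on each real eigenspace. The same compactness argument applies to the sign.

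Let $O$ be the set of definite pairs with $\nu_-(\xi)=k$ and the same sign as $\gamma$. If $k=l$, let $\Omega$ consist of the pairs whose two components have inertia $(k,k)$. If $k<l$, let

$$\Omega:=\{\nu_-(\xi)\ge k,\ \nu_+(\eta)\ge k\}\setminus\Sigma,$$

where $\Sigma$ is the set on which zero is a multiple eigenvalue of $\xi\eta$. Negation reverses the sign, so (a) holds.

The set $\Sigma$ is the common zero set of $\det\xi\det\eta$ and $\operatorname{tr}\operatorname{adj}(\xi\eta)$. These polynomials are coprime: the symmetric determinant is irreducible, and the second polynomial is nonzero when one matrix is $I$ and the other is $\operatorname{diag}(0,1,\dots,1)$. Hence $\Sigma$ has codimension at least two.

On $Z$, both components satisfy $\nu_\pm\le l$, so $Z\subseteq\operatorname{cl}\Omega$. Near a matrix with kernel of dimension $j$, use its nonsingular block, the off-diagonal block, and the Schur complement as coordinates. The inertia conditions defining $\Omega$ then involve only the Schur complement. Within a spectral-norm ball, they describe the $SO(j)$-orbit of a convex set of ordered diagonal matrices, which is connected. This proves (c).

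Finally, let $(\xi,\eta)\in\Omega\cap\operatorname{bd}O$. Then $\xi\eta$ has real nonpositive eigenvalues, and $\nu_-(\xi)=\nu_+(\eta)=k$. If $\xi\eta$ is nonsingular, the pair cannot be definite, and Lemma 2.2(c) applies. Otherwise $k<l$ and zero is a simple eigenvalue. Take $s^\circ=-vv^T$ if $\xi v=0$, or $s^\circ=vv^T$ if $\eta v=0$, with $v\neq0$. In either case $\hat\xi\hat\eta$ has the remaining $p-1$ eigenvalues of $\xi\eta$, and $\mathcal I(\hat\gamma)=\{k,\dots,l-1\}$. Since $\nu_+(s^\circ)\in\{0,1\}$, the pair is reducible within $\mathcal I$. □

## 3 A General Nonsingularity Result

We return to products of blocks. For a linear mapping $T:E\times E\times\mathbb R^m\to\mathbb R^{\dim E+m}$, put

$$\delta(V):=\det\big[(d,\mu)\mapsto T(Vd,(V-I)d,\mu)\big].$$

A *box* is a product $\mathcal I=\mathcal I_1\times\cdots\times\mathcal I_r$ of intervals of patterns. We say that $T$ is *oriented on* $\mathcal I$ if $\delta$ has one strict sign on $\bigcup_{t\in\mathcal I}\mathcal V^t$. By compactness, this is an open condition on $T$.

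Two operations will be useful. First, given $s^\circ$, we can treat $d^\circ\in\hat E^\perp$ as an additional free variable and define

$$\hat T(\hat\xi,\hat\eta,(d^\circ,\mu)):=T(\hat\xi+V^\circ d^\circ,\ \hat\eta+(V^\circ-I)d^\circ,\ \mu).\tag{5}$$

Then $\hat\delta(\hat V)=\pm\delta(\hat V\oplus V^\circ)$, with a fixed sign. Second, if $\delta\not\equiv0$, then $T(0,0,\cdot)$ is injective. Passing to the quotient by its range removes $\mu$ and multiplies $\delta$ by a nonzero constant.

**Proposition 3.1** *Let $T$ be oriented on $\mathcal I$. Then there is $c>0$ such that $\|Ty\|\ge c\|y\|$ for all $y=(\gamma,\mu)$ in which every block $\gamma_i$ is admissible for $\mathcal I_i$.*

**Proof.** It suffices to prove $Ty\ne0$ for every oriented $T$ and every such $y\ne0$. Indeed, the mapping $T-(Ty)y^T/\|y\|^2$ annihilates $y$, and it is still oriented if $\|Ty\|/\|y\|$ is small. We use induction on $\dim E$, with $m$ arbitrary. The case $E=\{0\}$ is immediate.

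*Step 1: a reducible block or a half-line.* Suppose that $\gamma_i$ is reducible within $\mathcal I_i$. Apply (5) in this block. By Lemma 2.1, $\hat T$ is oriented on the box in which $\mathcal I(\hat\gamma_i)$ replaces $\mathcal I_i$. Moreover, $Ty=\hat T\hat y$ for a nonzero vector $\hat y$ with admissible blocks. The induction hypothesis gives $Ty\ne0$. As this holds for all oriented mappings, there is $c_0>0$ such that

$$\|Ty\|\ge c_0\|y\|\quad\text{if all blocks are admissible and at least one is reducible.}\tag{6}$$

Suppose next that block $i$ is a half-line and $\gamma_i\in\Gamma$. Then $\mathcal I_i=\{0,1\}$, and $\gamma_i\in\Lambda(\theta)$ for some $\theta\in(0,1)$. Since $\delta$ is affine in the scalar $V_i$, it keeps its sign for $V_i=\theta$. We absorb this block into $\mu$ and again use the induction hypothesis.

*Step 2: the deformation.* Suppose now that $Ty=0$ with $y\neq0$, and that Step 1 does not apply. Lemma 2.4 provides sets $Z_i,O_i,\Omega_i$ for every block. Let $Z,O,\Omega$ be their products with $\mathbb R^m$. Since $\dim\ker T\ge\dim E$,

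$$\dim(Z\cap\ker T)\ge\sum_i(\dim E_i-\operatorname{codim}Z_i).$$

The right-hand side is at least two, unless there is a single block, of dimension three, with $\mathcal I(\gamma)=\{1\}$. That case is treated in Step 3.

In all other cases, a half-circle $C\subseteq Z\cap\ker T$ joins $y$ to $-y$. Cover $C$ by open neighborhoods of its points on which $\|Ty'\|<c_0\|y'\|$ and which meet $\Omega$ in nonempty connected sets. If two of them share a point of $C$, they also share a point of $\Omega$, because $C\subseteq\operatorname{cl}\Omega$. Since $C$ is connected, the union of their intersections with $\Omega$ is connected.

This union contains $y\in O$ and $-y\notin O$. It therefore contains a point $y'\in\Omega\cap\operatorname{bd}O$. By Lemma 2.4(d), all blocks of $y'$ are admissible and at least one is reducible. This contradicts (6).

*Step 3: one cone in $\mathbb R^3$.* We may assume $m=0$. By Lemma 2.2(b), the vectors $\xi$ and $J\eta$ span a plane on which $D$ is indefinite. This plane has a basis $e_0,e_2\in\operatorname{bd}\mathcal K$. In view of (4), after exchanging the basis vectors if necessary,

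$$\xi=ae_0-\tilde ae_2,\qquad J\eta=ce_0-\tilde ce_2,\qquad a,\tilde a,c,\tilde c>0.$$

The vectors $(a,c)$ and $(\tilde a,\tilde c)$ are linearly independent.

Choose $e_1$ to be $J$-orthogonal to $e_0$ and $e_2$, with $D(e_1)=-2e_0^TJe_2$. Then $e(\omega):=e_0+\omega e_1+\omega^2e_2$ lies in $\operatorname{bd}\mathcal K$. Since $T\gamma=0$, we can write, with the same vector $g$,

$$\begin{aligned}\alpha(\omega)&:=T(ae(\omega),cJe(\omega))=g+\omega\alpha_1+\omega^2\alpha_2,\\ \beta(\omega)&:=T(\tilde ae(\omega),\tilde cJe(\omega))=\beta_0+\omega\beta_1+\omega^2g.\end{aligned}$$

If $(1,\bar w)$ is a multiple of $e=e(\omega)$, then $\Lambda(V(\bar w,\theta))$ is spanned by $(e,0)$, $(0,Je)$, and $(\theta e',(1-\theta)Je')$. The mapping $T$ is nonsingular on all these spaces. Hence $\det(\alpha,\beta,\cdot)$ does not vanish on the segment between $\alpha'$ and $\beta'$. Consequently,

$$d_1:=\det(\alpha,\beta,\alpha')\quad\text{and}\quad d_2:=\det(\alpha,\beta,\beta')$$

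have the same constant sign on $\mathbb R$, say positive.

These polynomials have degree at most four. Their coefficients of $\omega^4$ are $\kappa_1=\det(g,\alpha_2,\alpha_1)$ and $\kappa_2=\det(g,\alpha_2,\beta_1)$. Both are nonzero, by the preceding argument with $(e_2,e_1)$ in place of $(e,e')$, and hence both are positive. Direct expansion also gives

$$\det(\alpha,g,\alpha')=\kappa_1\omega^2,\qquad\det(g,\beta,\beta')=d_2(0).\tag{7}$$

The cubic $\psi:=\det(g,\alpha,\beta)$ satisfies $\psi(0)=0$ and $\psi'(0)=-d_1(0)<0$, and its leading coefficient is $\kappa_2>0$. At its first positive zero we therefore have $\psi'\ge0$. At this zero, $g=\sigma_1\alpha+\sigma_2\beta$, and (7) yields $\sigma_1,\sigma_2>0$. But then

$$\psi'=\det(g,\alpha',\beta)+\det(g,\alpha,\beta')=-\sigma_1d_1-\sigma_2d_2<0,$$

a contradiction. □

By continuity, the estimate extends to limits of admissible pairs. Writing $\mathcal R^{\mathcal I}:=\bigcup_{t\in\mathcal I}\mathcal R^t$, we obtain the following from Lemma 2.3.

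**Corollary 3.2** *If $T$ is oriented on $\mathcal I$, then there is $c>0$ such that*

$$\|T(\gamma(s,\tilde s),\mu)\|\ge c\,(\|s-\tilde s\|+\|\mu\|)\qquad\text{for all } s,\tilde s\in\mathcal R^{\mathcal I},\ \mu\in\mathbb R^m.$$

If $\delta$ has no zero on $\mathcal V^t$, it has a constant sign $\epsilon(t)$ there. These signs cannot be arbitrary.

**Proposition 3.3** *Suppose that $\delta$ has no zero on any $\mathcal V^t$. As one coordinate of $t$ increases and the others stay fixed, $\epsilon(t)$ changes at most once.*

**Proof.** Suppose that the sign changes between $j$ and $j+1$, and again between $j'-1$ and $j'$, in coordinate $i$, where $j'-j\ge2$. Apply (5), with $s_i^\circ$ having $j$ positive and $\rho_i-j'$ negative eigenvalues, and with the other blocks nonsingular of the given patterns. Then remove the free variables. This leaves one block of rank $\rho\ge2$, with $\epsilon(0)\ne\epsilon(1)$ and $\epsilon(\rho-1)\ne\epsilon(\rho)$.

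Since $\delta(0)\ne0$, we may assume $T(\xi,\eta)=H\xi-\eta$. Thus $\delta(V)=\det(I-V+HV)$, and $\delta<0$ on $\mathcal V^1$. We claim that this inequality implies

$$He\in-\operatorname{int}\mathcal K\quad\text{for every }e\text{ generating an extreme ray of }\mathcal K.\tag{8}$$

Let $\rho=2$ and $\|e\|=1$. Since $ee^T\in\mathcal V^1$, we have $e^THe=\delta(ee^T)<0$. If $D(He)\le0$, then $(e,He)$ is a limit of pairs in $\Gamma$ with interval $\{1\}$: perturb both vectors so that their values of $D$ are negative. This contradicts Proposition 3.1, because $T(e,He)=0$. Hence $D(He)>0$, and (8) follows.

Let $\rho\ge3$ and $e=vv^T$. For any plane $N$ containing $v$, let $-s^\circ$ be the projector onto $N^\perp$. Then $\delta(\hat V\oplus0)=\det(I-\hat V+\Pi H\hat V)$. The case $\rho=2$ shows that $He$ is negative definite on $N$. Since $N$ is arbitrary, (8) holds.

Finally, $\det H=\delta(I)\neq0$ and $I-\mathcal V^1=\mathcal V^{\rho-1}$. Therefore

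$$\det(I-V+H^{-1}V)=\delta(I-V)/\delta(I)<0\qquad\text{for all }V\in\mathcal V^1,$$

so (8) also holds for $H^{-1}$. Both $-H$ and $-H^{-1}$ thus map $\mathcal K\setminus\{0\}$ into $\operatorname{int}\mathcal K$. This is impossible, since their product is the identity and $\mathcal K$ has nonzero boundary points. □

## 4 Nonlinear Second-Order Cone and Semidefinite Programs

Let $M$ be given by (1), with $F:E\times\mathbb R^m\times E\to\mathbb R^{\dim E+m}$ continuously differentiable. Let $M(z^*)=0$ and $s^*:=x^*-\lambda^*$. The *defect* of block $i$ is the number of zero eigenvalues of $s_i^*$, namely

$$\hat\rho_i:=\rho_i-\operatorname{rank}x_i^*-\operatorname{rank}\lambda_i^*.$$

For a second-order cone, it is $0$ under strict complementarity, $2$ if $x_i^*=\lambda_i^*=0$, and $1$ otherwise.

The patterns occurring near $s^*$ form the box

$$\mathcal I^*:=\{t\mid\nu_+(s^*)\le t\le\rho-\nu_-(s^*)\}.$$

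For $t\in\mathcal I^*$, let $\mathcal W^t$ be the set of limits of $M'(z)$ as $z\to z^*$ with $x-\lambda$ of pattern $t$. The union of these sets is $\partial_BM(z^*)$. By Lemma 2.1 with $s^\circ=s^*$, the set $\mathcal W^t$ is compact and connected, and it consists of the matrices

$$W(V)=\begin{pmatrix}F'_x(z^*)&F'_\mu(z^*)&F'_\lambda(z^*)\\ I-V&0&V\end{pmatrix},\qquad V=\hat V\oplus V^\circ,\quad\hat V\in\hat{\mathcal V}^{\,t-\nu_+(s^*)}.$$

**Theorem 4.1** *For every box $\mathcal I\subseteq\mathcal I^*$, the following statements are equivalent:*

*(a) The determinant has one strict sign on $\bigcup_{t\in\mathcal I}\mathcal W^t$.*

*(b) There are $c>0$ and a neighborhood $U$ of $z^*$ such that*

$$\|M(z)-M(\tilde z)\|\ge c\|z-\tilde z\|$$

*for all $z,\tilde z\in U$ with $x-\lambda\in\mathcal R^{\mathcal I}$ and $\tilde x-\tilde\lambda\in\mathcal R^{\mathcal I}$.*

*In particular, $z^*$ is BD-regular if and only if (b) holds for each single pattern $t\in\mathcal I^*$.*

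**Proof.** Assume (a), and put $T(\xi,\eta,\mu):=F'(z^*)(\xi,\mu,\eta)$. The substitution $(d,h)\mapsto(Vd+h,(V-I)d+h)$ has a determinant independent of $V$, and it makes $W(V)$ block triangular. Hence $\det W(V)=\pm\delta(V)$ with a fixed sign. The mapping $\hat T$ in (5), formed at $s^*$, is therefore oriented on $\mathcal I-\nu_+(s^*)$.

If (b) fails, there are sequences of distinct points $z,\tilde z\to z^*$ in the given region with $\Delta M=o(\|\Delta z\|)$. Here $\Delta$ denotes the difference between the values at $z$ and $\tilde z$. Put $s=x-\lambda$. The second component of $M$ gives

$$(\Delta x,\Delta\lambda)=\gamma(s,\tilde s)+o(\|\Delta z\|).$$

In particular, $\|\Delta z\|=O(\|\Delta s\|+\|\Delta\mu\|)$. The first component gives $F'(z^*)\Delta z=o(\|\Delta z\|)$. Using (2) and $\Delta\Phi=\Pi\Delta s+o(\|\Delta s\|)$, we obtain

$$\hat T\big(\hat\gamma(\Phi(s),\Phi(\tilde s)),\ ((I-\Pi)\Delta s,\Delta\mu)\big)=o(\|\Delta z\|),$$

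where $\hat\gamma(\cdot,\cdot)$ is the secant for $\hat P$. Both $\Phi(s)$ and $\Phi(\tilde s)$ lie in $\hat{\mathcal R}^{\mathcal I-\nu_+(s^*)}$. By Corollary 3.2, the norm of the left-hand side is at least a positive multiple of $\|\Delta s\|+\|\Delta\mu\|$. This is a contradiction.

Conversely, (b) gives $\|M'(z)d\|\ge c\|d\|$ at nearby points with pattern $t\in\mathcal I$. Hence all elements of $\mathcal W^t$ are nonsingular. By connectedness their determinants have one sign, which is also the sign of $\det M'(z)$ at points of pattern $t$ sufficiently close to $z^*$.

Let $t,t'\in\mathcal I$ differ by one in one coordinate. Arbitrarily close to $z^*$, there is a small ball that meets both patterns and is covered by their two regions. It suffices to center it at a suitable point with exactly one zero eigenvalue. On this ball $M$ is continuous and injective, so its local degree is constant. The two signs therefore agree, and (a) follows. The last assertion follows from the connectedness of each $\mathcal W^t$. □

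At a zero of $M$, the condition $x-\lambda\in\mathcal R^t$ means $\operatorname{rank}x_i\le t_i$ and $\operatorname{rank}\lambda_i\le\rho_i-t_i$ for all $i$. We can now answer the question of the introduction.

**Theorem 4.2** *Let $z^*$ be BD-regular, and number the blocks so that $\hat\rho_1$ is the largest defect. There are a ball $U$ around $z^*$ and a constant $c>0$ with the following property. If $F$ is replaced by a continuously differentiable $\tilde F$ with $\|\tilde F'-F'\|<c$ on $U$, then the perturbed system has*

*(a) at most one solution in $U$ with $x-\lambda\in\mathcal R^t$, for each $t\in\mathcal I^*$;*

*(b) at most $2\prod_{i\ge2}(\hat\rho_i+1)$ solutions in $U$.*

*In particular, if there are $k_1$ blocks of defect one, $k_2\ge1$ blocks of defect two, and none of larger defect, there are at most $2^{k_1+1}3^{k_2-1}$ solutions in $U$.*

**Proof.** Choose $U$ and $c$ so that Theorem 4.1(b) holds for all boxes on which the sign is constant, and so that the regions of $\mathcal I^*$ cover $U$. Two distinct solutions $z,\tilde z\in U$ of the perturbed system satisfy

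$$\|M(z)-M(\tilde z)\|=\|(F-\tilde F)(z)-(F-\tilde F)(\tilde z)\|<c\|z-\tilde z\|.$$

Thus the region of a box of constant sign contains at most one solution. This proves (a).

For each fixed $(t_2,\dots,t_r)$, Proposition 3.3, applied to $\hat T$, divides the range of $t_1$ into at most two intervals of constant sign. Hence $\mathcal I^*$ is covered by at most $2\prod_{i\ge2}(\hat\rho_i+1)$ boxes of constant sign. This proves (b). □

The theorem applies to all $C^2$-small perturbations of $f$ and all small perturbations of $A$ and $b$. The following examples show that the bound is sharp for two second-order cones, and for two semidefinite cones of different orders. Neither has equality constraints. For a quadratic objective with Hessian $H$, we then have $\det W(V)=\pm\det(I+(H-I)V)$.

**Example 4.3** Take two second-order cones of any dimensions at least three, unit vectors $\bar w_1,\bar w_2$, and

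$$f_\varepsilon(x):=\sum_{i=1}^2\Big(\tfrac12\|\bar x_i\|^2-x_{i0}^2+\varepsilon\,(16x_{i0}-5\bar w_i^T\bar x_i)\Big)-\tfrac43x_{10}x_{20}.$$

For $\varepsilon=0$, the origin is a KKT point. The upper left entry of $V_i\in\mathcal V^{t_i}$ is $t_i/2$, so

$$\det(I+(H-I)V)=\big(1-\tfrac32t_1\big)\big(1-\tfrac32t_2\big)-\tfrac49t_1t_2.$$

Its values are $1,-\frac12,-2,-\frac7{36},\frac19,\frac{20}9$. Hence the origin is BD-regular.

For $\varepsilon>0$, put $x_i=\varepsilon(a_i,\min\{a_i,5\}\bar w_i)$ and $\lambda=\nabla f_\varepsilon(x)$. Then $\bar\lambda_i=\varepsilon(\min\{a_i,5\}-5)\bar w_i$, and the following choices are KKT points.

| $(a_1,a_2)$ | $(\lambda_{10},\lambda_{20})/\varepsilon$ | pattern |
|---|---|---|
| $(0,0)$ | $(16,16)$ | $(0,0)$ |
| $(8,0)$ | $(0,16/3)$ | $(2,0)$ |
| $(0,8)$ | $(16/3,0)$ | $(0,2)$ |
| $(3,6)$ | $(2,0)$ | $(1,2)$ |
| $(6,3)$ | $(0,2)$ | $(2,1)$ |
| $(33/7,33/7)$ | $(2/7,2/7)$ | $(1,1)$ |

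Thus six KKT points emerge from the origin. Deleting the second block leaves a BD-regular problem with two, given by $a_1=0$ and $a_1=8$. The function $-x^2/2+\varepsilon x$ on a half-line also gives two.

Direct sums preserve BD-regularity and multiply these numbers. The last bound in Theorem 4.2 is therefore attained for $k_2\le2$ and every $k_1$. For even $k_2$, the number $2^{k_1}6^{k_2/2}$ occurs.

**Example 4.4** Take two semidefinite cones of orders $p_1<p_2$. Put $c:=p_1+\frac12$ and $Q_i:=\operatorname{diag}(\frac12,\frac32,\dots,p_i-\frac12)$, and let

$$f_\varepsilon(X):=\sum_{i=1}^2\Big(\tfrac12\|X_i\|^2+\varepsilon\langle Q_i-\tfrac c2I,X_i\rangle\Big)-\frac{(\operatorname{tr}X_1-\operatorname{tr}X_2)^2}{2c}.$$

Since $\langle I,V_iI\rangle=t_i$, the determinants at the origin are $1-(t_1+t_2)/c\ne0$. By homogeneity, it suffices to count the KKT points for $\varepsilon=1$. They are given by $X_i=P(y_iI-Q_i)$, where

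$$y_1=\frac c2+\frac{\operatorname{tr}X_1-\operatorname{tr}X_2}{c},\qquad y_2=c-y_1.$$

We have $\operatorname{tr}X_i=\frac12y_i^2-\frac12\operatorname{dist}(y_i,\{0,\dots,p_i\})^2$. The equations thus reduce to

$$\operatorname{dist}(y_1,\{0,\dots,p_1\})=\operatorname{dist}(c-y_1,\{0,\dots,p_2\}).$$

The solutions are $y_1=j\pm\frac14$ for $j=0,\dots,p_1$. There are $2(p_1+1)$ of them, which is the bound in Theorem 4.2(b).

## 5 Final Remarks

For products of second-order and real semidefinite cones, BD-regularity has the same local meaning as for the orthant: every active-set pattern defines a system with a Lipschitz inverse on its own region. The number of KKT points near a BD-regular solution is therefore bounded in terms of the defects alone. A second-order cone at its vertex nevertheless cannot be counted as a single inequality, since $k$ such cones can produce $6^{k/2}$ points for even $k$, against at most $2^k$ for $k$ inequalities.

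We have not determined the exact maximum for three or more second-order cones. Our results place its exponential growth rate between $\sqrt6$ and $3$. We also leave open whether Theorem 4.1 has an analogue for cones that are not symmetric.
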